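# Adaptive trust region and BFGS methods on convex functions without sufficient decrease

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Wang asked whether their adaptive trust region method converges when its acceptance threshold is zero. We show that the monotone method can then fail with exact Hessians, but converges on convex functions with BFGS matrices. Let the objective be convex and bounded below, with a Lipschitz gradient. With a standard test for skipping updates, the gradients tend to zero along a subsequence, from any starting point and any positive definite initial matrix. For a strongly convex objective no update need be skipped, and with the quasi-Newton direction and exact subproblem solutions we obtain an explicit linear rate. If the Hessian is also Lipschitz near the minimizer, only finitely many trials are rejected and convergence is Q-superlinear. These results also hold for backtracking BFGS with neither the Armijo nor the Wolfe condition, and for BFGS with unit trial steps and no search. They allow a nonmonotone reference value that gives any weight less than one to the maximum of the recent function values. They fail for weight one, and they fail without convexity.

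## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$
for a differentiable function $f$. We write $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$, and use the Euclidean norm. A quasi-Newton method works with the model $m_k(p)=f_k+g_k^Tp+\frac12p^TB_kp$. After a step $s_k$ with gradient change $y_k$, the BFGS formula sets
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}. \tag{2}$$
Global convergence is usually enforced by a line search (LS) or a trust region (TR). Both rely on a test of sufficient decrease.

**LS.** Powell [14] proved that BFGS converges on smooth convex functions with bounded level sets when the steps satisfy the Armijo and Wolfe conditions. Byrd, Nocedal and Yuan [4] extended this to the convex Broyden class except DFP. Byrd and Nocedal [3] treated Armijo backtracking on strongly convex functions. Explicit global rates are now known for strongly convex functions [11,15] and for convex functions [6]. The methods in [7,17] avoid a search by using step sizes that guarantee sufficient decrease, computed from Hessian–vector products and problem constants.

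Guo and Lewis [10] remarked that simple decrease seems to be enough in practice. They also proposed a method that always tries the unit step, always updates the matrix, and moves only if $f$ decreases. They proved that it converges on strictly convex quadratics.

**TR.** Here a trial step solves
$$\min\{m_k(p):\|p\|\le\Delta\}. \tag{3}$$
The classical method may accept every step that decreases $f$. With bounded matrices it still gives $\liminf\|g_k\|=0$ [13], although the limit need not exist [18]. The reason is that a second, positive threshold reduces the next radius after a poor step.

The adaptive method of Shi and Wang [16] does not carry a radius from one iteration to the next. It selects a descent direction $d_k$, starts from
$$\Delta_k^0=\frac{-g_k^Td_k}{d_k^TB_kd_k}\,\|d_k\|, \tag{4}$$
and reduces the radius until
$$\bar f_k-f(x_k+p)\ge\mu\,[m_k(0)-m_k(p)],\qquad \bar f_k=\max_{0\le j\le\min\{k,M\}}f_{k-j}. \tag{5}$$
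The reference value $\bar f_k$ comes from [9]. The analysis in [16] assumes $\mu>0$ and bounded matrices, and for superlinear convergence it assumes the Dennis–Moré condition [5]. Section 5 of [16] leaves the case $\mu=0$ open. In that case the algorithm contains no sufficient decrease test at all.

We show that the BFGS update makes such a test unnecessary on convex functions. We call a trial step $p$ *acceptable* if
$$f(x_k+p)\le f_k+\theta(\bar f_k-f_k), \tag{6}$$
where $\theta\in[0,1]$. Reference values of this form were used in [1]. Test (5) with $\mu=0$ is the case $\theta=1$. When $M=0$, the value of $\theta$ is irrelevant and we take $\theta=0$. Our results are the following.

1. Let $f$ be convex and bounded below with a Lipschitz gradient, and let $\theta<1$. With BFGS matrices and a standard skipping test, $\liminf\|g_k\|=0$. If the level set is bounded, then $f_k\to\min f$ (Theorem 3.1). No bound on the matrices is assumed.
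2. Suppose also that $f$ is strongly convex, that no update is skipped, that $d_k=-B_k^{-1}g_k$, and that (3) is solved exactly. Then convergence is linear with an explicit rate (Theorem 4.1). If the Hessian is Lipschitz near the minimizer, the first trial is eventually always accepted and convergence is Q-superlinear (Theorem 4.2).
3. Convergence can fail if BFGS matrices are replaced by exact Hessians, if $\theta=1$ and $M\ge1$, or if $f$ is not convex (Theorem 5.1).

The same statements hold for backtracking line search with test (6), and for the method of Guo and Lewis. To our knowledge, the published global convergence theorems for BFGS on general convex or strongly convex functions all use a sufficient decrease test, or steps that guarantee such a decrease. Our worst-case bounds are weaker than those known under the Armijo and Wolfe conditions. For example, with condition number $\kappa$ our trust region bound has $\kappa^{3/2}\ln^2\kappa$ in place of $\kappa$.

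The proofs use the trace and determinant potential of [3]. A step that gives little decrease on a convex function has passed the minimizer on its line, so the update increases $\det B_k$. This effect was noted for sublinear functions in [10]. Our main estimate shows that the increase of $\ln\det B_k$ outweighs the term that the same step adds to the suitably scaled trace. The potential can therefore rise only when $f$ falls.

Section 2 states the method. Sections 3 and 4 treat global convergence and convergence rates. Section 5 gives the counterexamples, and Section 6 lists the remaining questions.

## 2. The method with zero threshold

We use the following assumptions.

**(A1)** The function $f$ is convex and bounded below, and $\|g(x)-g(z)\|\le L\|x-z\|$ for all $x,z\in\mathbb R^n$.

**(A2)** The function $f$ is strongly convex with modulus $\sigma>0$. We then put $\kappa=L/\sigma$.

Let $\mathcal L_0=\{x:f(x)\le f_0\}$. When a minimizer exists, we denote one by $x^*$ and put $f^*=f(x^*)$.

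An *approximate solution* of (3) is a vector $p$ such that
$$\|p\|\le\Delta,\qquad p^TB_kp\le-g_k^Tp,\qquad -g_k^Tp\ge c_1\|g_k\|\min\Big\{\Delta,\frac{\|g_k\|}{\|B_k\|}\Big\}, \tag{7}$$
where $c_1\in(0,\frac12]$ is fixed. For positive definite $B_k$, the exact solution, the dogleg step and the truncated conjugate gradient step all satisfy (7) with $c_1=\frac12$. The third condition follows from the Cauchy decrease [13, Chapter 4]. The second holds for the exact solution because $(B_k+\lambda I)p=-g_k$ with $\lambda\ge0$. It holds for the other two steps because it defines a convex set that contains the minimizer of $m_k$ on every subspace.

**Algorithm 2.1.**

**Step 0.** Choose $\rho\in(0,1)$, $\tau\in(0,1]$, $\theta\in[0,1]$, $\eta\in[0,1)$, an integer $M\ge0$, a point $x_0$ and a symmetric positive definite matrix $B_0$. Fix one of the three rules in Step 2. Set $k=0$.

**Step 1.** Stop if $g_k=0$.

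**Step 2.** Compute $s_k$ by the chosen rule.

- **TR.** Choose $d_k\ne0$ with $-g_k^Td_k\ge\tau\|g_k\|\|d_k\|$. Compute approximate solutions of (3) for $\Delta=\rho^j\Delta_k^0$, $j=0,1,\dots$, and let $s_k$ be the first acceptable one.
- **LS.** Let $s_k=-\alpha_kB_k^{-1}g_k$, where $\alpha_k$ is the first of $1,\rho,\rho^2,\dots$ that gives an acceptable step.
- **US** (unit step). Let $s_k=-B_k^{-1}g_k$.

**Step 3.** Set $x_{k+1}=x_k+s_k$ if $s_k$ is acceptable, and $x_{k+1}=x_k$ otherwise.

**Step 4.** Put $y_k=g(x_k+s_k)-g_k$. If $s_k^Ty_k>-\eta g_k^Ts_k$, compute $B_{k+1}$ by (2). Otherwise set $B_{k+1}=B_k$. Increase $k$ by one and return to Step 1.

With $M=0$, rule TR is the monotone method of [16] with $\mu=0$, and rule US is the method of [10]. The skipping test in Step 4 is of the kind used in [19], and $\eta$ may be arbitrarily small. Under (A2) with $\eta=0$, no update is skipped. All results remain true if the inequality in (6) is made strict. We assume throughout that the algorithm does not stop.

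We often omit the index $k$, and write
$$a=-g_k^Ts,\qquad b=s^Ty,\qquad q=s^TBs,\qquad w=\frac{\|Bs\|^2}{q},\qquad \delta=f_k-f(x_k+s).$$
Put $\delta^+=\max\{\delta,0\}$. If $\delta>0$, the step is accepted. The Cauchy–Schwarz inequality gives $w\ge q/\|s\|^2\ge\lambda_{\min}(B)$. We also need
$$D=f_k-f(x_k+s)+g(x_k+s)^Ts=\delta+b-a. \tag{8}$$
Under (A1), the standard inequalities for smooth convex functions [12, Theorem 2.1.5] give
$$\|y\|^2\le Lb,\qquad \|y\|^2\le2LD. \tag{9}$$
In particular $\delta\ge a-b$. Under (A2),
$$b\ge\sigma\|s\|^2,\qquad D\ge\tfrac12\sigma\|s\|^2,\qquad \|g_k\|^2\ge2\sigma(f_k-f^*). \tag{10}$$

**Lemma 2.1.** *Under (A1), Algorithm 2.1 is well defined and $0<q\le a$ at every iteration. Moreover:*

*(a) Under TR and US, $a\ge c_0\|g_k\|^2/(L+\|B\|)$, where $c_0=c_1\min\{\tau,2c_1\rho\}$.*

*(b) Under LS, $q=\alpha a$, $a\ge\alpha\|g_k\|^2/\|B\|$ and $\alpha\ge\min\{1,2\rho\lambda_{\min}(B)/L\}$. If (A2) holds and $b<2q$, then $\alpha\ge\rho/\kappa$.*

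*(c) Under TR with $d_k=-B_k^{-1}g_k$ and exact solutions of (3), the first trial is $d_k$, and $s=-(B+\lambda I)^{-1}g_k$ with $0\le\lambda\le L/(2\rho^2)$.*

**Proof.** Updates occur only when $b>0$, so all the matrices are positive definite. A rejected trial $p$ has $f(x_k+p)\ge f_k$, and hence
$$-g_k^Tp\le\tfrac12L\|p\|^2. \tag{11}$$

(a) Put $r=\|g_k\|/(L+\|B\|)$. If $\Delta<2c_1r$, then (7) gives $-g_k^Tp\ge c_1\|g_k\|\Delta>\frac12L\Delta^2$, so $p$ is accepted. Since $\Delta_k^0\ge\tau r$, the search ends with $\Delta\ge\min\{\tau,2c_1\rho\}r$. Now (7) gives the claim, and also $0<q\le a$. Under US we have $q=a\ge\|g_k\|^2/\|B\|$.

(b) Inequality (11) fails for small step sizes, so the search ends. The first two relations follow from $Bs=-\alpha g_k$. If $\alpha<1$, then (11) with $p=s/\rho$ gives $a\le L\|s\|^2/(2\rho)$, and so
$$\alpha=\frac qa\ge\frac{2\rho q}{L\|s\|^2}.$$
The two lower bounds follow from $q\ge\lambda_{\min}(B)\|s\|^2$ and from $2q>b\ge\sigma\|s\|^2$, respectively.

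(c) Here $\Delta_k^0=\|d_k\|$, so the first trial is $d_k$ and has multiplier zero. Suppose that it is rejected, and let $p=-(B+\lambda'I)^{-1}g_k$ be the last rejected trial. Then $\|s\|=\rho\|p\|$ and $\lambda>\lambda'\ge0$. We have $s=Tp$, where $T=(B+\lambda I)^{-1}(B+\lambda'I)$ is symmetric and $T^2\preceq T\preceq(B+\lambda'I)/\lambda$. By (11),
$$\rho^2\|p\|^2=p^TT^2p\le\frac{-g_k^Tp}{\lambda}\le\frac{L\|p\|^2}{2\lambda}.\qquad\square$$

**Remark 2.1.** For rules TR and LS, assumption (A1) can be replaced throughout by the assumption that $f$ is convex, $g$ is locally Lipschitz and $\mathcal L_0$ is bounded. This includes the setting of Powell's theorem.

To see this, take $L\ge2\max_{\mathcal L_0}\|g\|$ to be a Lipschitz constant of $g$ on the closed unit neighborhood of $\mathcal L_0$. For $x,z\in\mathcal L_0$, put $y=g(z)-g(x)$ and $u=x+y/L$. Then
$$f(z)+g(z)^T(u-z)\le f(u)\le f(x)+g(x)^Ty/L+\|y\|^2/(2L).$$
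This is the second inequality in (9). Exchanging $x$ and $z$ and adding gives the first. For (11), apply the quadratic upper bound at a point $x_k+tp$ with $0<t\le1$ and $f(x_k+tp)=f_k$. All other uses of $L$ involve only points of $\mathcal L_0$.

## 3. Global convergence

We first bound the total decrease of $f$. For $\theta<1$, put $N=(M+1)(1-\theta)^{-M}$.

**Lemma 3.1.** *Let $f$ be bounded below and $\theta<1$. Then $\{\bar f_k\}$ is nonincreasing, and*
$$\bar f_k-\bar f_{k+M+1}\ge(1-\theta)^M(\bar f_k-f_{k+1})\ge(1-\theta)^M\delta_k^+. \tag{12}$$
*Consequently $\sum_k\delta_k^+\le N(f_0-\inf f)$, and $\{f_k\}$ converges.*

**Proof.** Whether or not $s_j$ is accepted, $f_{j+1}\le(1-\theta)f_j+\theta\bar f_j\le\bar f_j$. Thus $\{\bar f_j\}$ is nonincreasing, and for $j\ge k$,
$$\bar f_k-f_{j+1}\ge(1-\theta)(\bar f_k-f_j).$$
Hence $\bar f_k-f_j\ge(1-\theta)^M(\bar f_k-f_{k+1})$ for $k+1\le j\le k+M+1$. This proves the first inequality in (12). The second holds because $\bar f_k\ge\max\{f_k,f_{k+1}\}$. Summing (12) bounds $\sum\delta_k^+$ and shows that $\bar f_k-f_{k+1}\to0$. $\square$

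Following [3], define
$$\Psi_k=\operatorname{tr}\frac{B_k}{4L}-\ln\det\frac{B_k}{4L}-n. \tag{13}$$
This is the sum of $t-\ln t-1$ over the eigenvalues $t$ of $B_k/(4L)$. Hence $\Psi_k\ge0$ and $\|B_k\|\le8L(\Psi_k+1)$. If $\{\Psi_k\}$ is bounded, then so are $\{B_k\}$ and $\{B_k^{-1}\}$.

The second inequality of the next lemma is the estimate that replaces sufficient decrease.

**Lemma 3.2.** *Assume (A1). At every iteration at which the matrix is updated,*
$$\Psi_k-\Psi_{k+1}\ge\frac{w}{4L}-\frac14+\ln\frac bq, \tag{14}$$
$$\Psi_k-\Psi_{k+1}\ge\frac{w}{4L}+\ln\frac aq+\frac{D}{2b}-\frac{\delta}{b}. \tag{15}$$

**Proof.** The update (2) adds $\|y\|^2/b-w$ to the trace and multiplies the determinant by $b/q$ [3]. Therefore
$$\Psi_k-\Psi_{k+1}=\frac{w}{4L}-\frac{\|y\|^2}{4Lb}+\ln\frac bq.$$
The first inequality in (9) gives (14). By (8) and the second inequality in (9),
$$\ln\frac ba\ge1-\frac ab=\frac{D-\delta}{b},\qquad \frac{\|y\|^2}{4Lb}\le\frac{D}{2b}.$$
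These give (15). $\square$

**Theorem 3.1.** *Assume (A1) and $\theta<1$. Assume also that $\eta>0$ or that (A2) holds. Then, under each of the three rules and for all $x_0$ and $B_0$,*
$$\liminf_{k\to\infty}\|g_k\|=0.$$
*If $\mathcal L_0$ is bounded, then $f_k\to f^*$ and $g_k\to0$.*

**Proof.** Suppose that $\inf_k\|g_k\|>0$. Put $P_k=\Psi_k+3$, and let $c,C$ denote positive constants independent of $k$. We claim that at every iteration with an update,
$$P_{k+1}\le P_k-\frac{w_k}{4L}+C\delta_k^+P_k\ln P_k. \tag{16}$$
If $b\ge2q$, this follows from (14).

Now let $b<2q$. Then $a\ge c/P_k$. Under TR and US this follows from Lemma 2.1(a). Under LS it follows from Lemma 2.1(b), since $\alpha$ is bounded below: we have $\alpha\ge\rho/\kappa$ under (A2), and $\eta a<b<2\alpha a$ gives $\alpha>\eta/2$. There are two cases.

- If $b\ge a/2$, then $\delta/b\le CP_k\delta^+$. Since $a\ge q$ and $D\ge0$, inequality (15) gives (16).
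- If $b<a/2$, then $\delta\ge a-b>a/2$, so $CP_k\delta\ge1$. Also $q/b<1/\eta$ if $\eta>0$, and $q/b\le\|B\|/\sigma$ under (A2). In either case $\frac14+\ln(q/b)\le C\ln P_k$, and (14) gives (16).

At the remaining iterations $P_{k+1}=P_k$. Since $\ln\ln t$ is concave for $t\ge3$, we obtain for every $k$
$$\ln\ln P_{k+1}-\ln\ln P_k\le\frac{P_{k+1}-P_k}{P_k\ln P_k}\le C\delta_k^+.$$
By Lemma 3.1, $\{P_k\}$ is bounded. Hence $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and $w_k\ge c$. Summing (16) now shows that only finitely many updates occur.

Every later iteration has $b\le\eta a$, so $\delta\ge(1-\eta)a$. By Lemma 2.1 and the bounds on the matrices, $a\ge c$. This contradicts $\sum\delta_k^+<\infty$ and proves the first assertion.

If $\mathcal L_0$ is bounded, then $f_k-f^*\le\|g_k\|\|x_k-x^*\|$ tends to zero along a subsequence. Since $\{f_k\}$ converges, $f_k\to f^*$. Finally, $\|g_k\|^2\le2L(f_k-f^*)$. $\square$

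The proof extends to the class of updates treated in [4].

**Corollary 3.1.** *Assume (A1), $\theta<1$ and $\eta>0$. The conclusions of Theorem 3.1 remain true if the term $\phi_kq\,vv^T$ is added to (2), where $v=y/b-Bs/q$ and $0\le\phi_k\le\phi<1$.*

**Proof.** The added term does not decrease the determinant. Put $\varepsilon=(1-\phi)/2$. Since $q/b<1/\eta$,
$$q\|v\|^2\le\Big(1+\frac1\varepsilon\Big)\frac{\|y\|^2}{\eta b}+(1+\varepsilon)w.$$
So the trace increases by at most $K\|y\|^2/b-\varepsilon w$, where $K=1+(1+1/\varepsilon)/\eta$. Replace $4L$ by $4KL$ in (13). Then (14) and (15) hold with $\varepsilon w/(4KL)$ in place of $w/(4L)$, and the proof of Theorem 3.1 applies. $\square$

For analytic functions, the unmodified update suffices without strong convexity.

**Corollary 3.2.** *Assume (A1) and $\theta<1$. Let $f$ be real analytic and $\mathcal L_0$ bounded. Under TR or US with $\eta=0$, no update is skipped and $f_k\to f^*$.*

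**Proof.** If $f$ were affine on a segment, it would be affine, and hence constant, on a whole line. This is impossible for a convex function with a bounded level set. So $f$ is strictly convex, and $b(x,s)=s^T(g(x+s)-g(x))$ vanishes only when $s=0$.

The Łojasiewicz inequality [2, Theorem 6.4] states that if $h_1,h_2$ are analytic near a compact semialgebraic set, and $h_2$ vanishes at all zeros of $h_1$ in that set, then $|h_1|\ge c|h_2|^r$ there for some $c,r>0$. Apply it to $b(x,s)$ and $\|s\|^2$ on a product of balls. Since $b(x,ts)$ is nondecreasing in $t\ge0$, we get $b(x,s)\ge c\min\{\|s\|,1\}^{2r}$ for $x\in\mathcal L_0$ and all $s$.

Under TR and US, the proof of Theorem 3.1 used $\eta>0$ or (A2) only to show that $\ln(q/b)\le C\ln P_k$ in the case $b<a/2$. In that case $\|s\|\ge a/\|g_k\|\ge c/P_k$ and $q\le a<2\delta\le C$. Hence $q/b\le CP_k^{2r}$, which is enough. $\square$

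## 4. Convergence rate

**Throughout this section, rule TR uses $d_k=-B_k^{-1}g_k$ and exact solutions of (3).** No angle condition is imposed on this direction. Lemma 2.1(a) and the results of Section 3 hold for it with $\tau=1$, because the angle condition served only to bound $\Delta_k^0$ from below, and here $\Delta_k^0\ge\|g_k\|/\|B_k\|$.

Define
$$\Gamma=\begin{cases}\rho^{-2}&\text{under TR},\\ \kappa/\rho&\text{under LS},\\ 1&\text{under US},\end{cases}\qquad\qquad \nu=\frac{\|g_k\|^2}{\Gamma La}.$$

**Lemma 4.1.** *Assume (A1). Under TR and US,*
$$\frac{w}{8L}+\ln\frac aq\ge\frac{\nu}{16}. \tag{17}$$
*Under LS, the same inequality holds if (A2) holds and $b<2q$.*

**Proof.** Recall that $a\ge q$. Under LS, $w=\alpha\|g_k\|^2/a\ge L\nu$ by Lemma 2.1(b). Under US, $w=L\nu$.

Under TR, Lemma 2.1(c) gives $a=q+\lambda\|s\|^2$ with $\lambda\le\Gamma L/2$. By the Cauchy–Schwarz inequality,
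$$\|g_k\|\le\sqrt{wq}+\lambda\|s\|\le\sqrt{(w+\lambda)a}.$$
Thus $\nu\le(w+\lambda)/(\Gamma L)$. If $w\ge\lambda$, then $\nu\le2w/L$. If $w<\lambda$, then $\nu\le1$ and $a/q\ge1+\lambda/w>2$. In both cases (17) follows. $\square$

### 4.1. Linear convergence

Put $\ell=\ln(32\Gamma\kappa)$. The next lemma shows that each iteration reduces either the potential or the optimality gap by a definite amount.

**Lemma 4.2.** *Assume (A1), (A2) and $\eta=0$. For every $k$,*
$$\Psi_k-\Psi_{k+1}\ge\frac{1}{4\sqrt\kappa}-4\Gamma\kappa\ell^2\,\frac{\delta_k^+}{f_k-f^*}. \tag{18}$$

**Proof.** If $b\ge2q$, then (14) gives $\Psi_k-\Psi_{k+1}\ge\ln2-\frac14>\frac14$.

Let $b<2q$. By (10),
$$\frac{D}{2b}\ge\frac{\sigma\|s\|^2}{8q}\ge\frac{\sigma}{8w},\qquad\text{and}\qquad\frac{w}{8L}+\frac{\sigma}{8w}\ge\frac1{4\sqrt\kappa}.$$
So (15) and (17) give
$$\Psi_k-\Psi_{k+1}\ge\frac{1}{4\sqrt\kappa}+\frac{\nu}{16}-\frac\delta b.$$
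This proves (18) when $\delta\le b\nu/16$.

Suppose that $\delta>b\nu/16$. Then $a\le\delta+b<\delta(1+16/\nu)$, and hence
$$\frac{1}{\nu+16}<\frac{\delta}{a\nu}=\frac{\Gamma L\delta}{\|g_k\|^2}\le\frac{\Gamma\kappa}{2}\,\frac{\delta}{f_k-f^*}. \tag{19}$$
Also $b\ge\sigma\|s\|^2\ge\sigma a^2/\|g_k\|^2$, so $b/a\ge1/(\Gamma\kappa\nu)$. Using (14), (17) and $\ln\nu\le\nu/32-1+\ln32$, we find
$$\Psi_k-\Psi_{k+1}\ge\frac\nu{16}-\frac14-\ln(\Gamma\kappa\nu)\ge\frac14+\frac{\nu+16}{32}-\ell\ge\frac14-\frac{8\ell^2}{\nu+16}.$$
The last step is the inequality of arithmetic and geometric means. Together with (19), this proves (18). $\square$

**Theorem 4.1.** *Assume (A1), (A2), $\eta=0$ and $\theta<1$. Under each of the three rules, for all $x_0$, $B_0$ and $k\ge0$,*
$$f_{k+M}-f^*\le(f_0-f^*)\exp\left(-\frac{k-4\sqrt\kappa\,\Psi_0}{16N\Gamma\kappa^{3/2}\ell^2}\right). \tag{20}$$
*In particular, $x_k\to x^*$ R-linearly.*

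**Proof.** Put $W_i=\bar f_i-f^*$, so that $W_i\ge f_i-f^*>0$. By (12),
$$\ln\frac{W_i}{W_{i+M+1}}\ge1-\frac{W_{i+M+1}}{W_i}\ge(1-\theta)^M\Big(1-\frac{f_{i+1}-f^*}{W_i}\Big)\ge(1-\theta)^M\frac{\delta_i^+}{f_i-f^*}.$$
Since $\{W_i\}$ is nonincreasing, summation gives
$$\sum_{i<k}\frac{\delta_i^+}{f_i-f^*}\le N\ln\frac{W_0}{W_{k+M}}.$$
Now sum (18) and use $\Psi_k\ge0$ to obtain
$$\Psi_0\ge\frac{k}{4\sqrt\kappa}-4N\Gamma\kappa\ell^2\ln\frac{W_0}{W_{k+M}}.$$
This implies (20). The last assertion follows from $\frac\sigma2\|x_k-x^*\|^2\le f_k-f^*$. $\square$

The dimension enters (20) only through $\Psi_0$, which vanishes for $B_0=4LI$. The algorithm itself uses neither $L$ nor $\sigma$.

### 4.2. Superlinear convergence

We add one assumption.

**(A3)** The Hessian of $f$ exists and is Lipschitz continuous in a neighborhood of $x^*$.

Put $G=\nabla^2f(x^*)$, $e_k=x_k-x^*$ and $\chi_k=\|y_k-B_ks_k\|/\|s_k\|$. The next proof follows [3]. It needs one extra step, because under US the matrix is also updated at rejected points, which could be far from $x^*$.

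**Lemma 4.3.** *Assume (A1)–(A3), $\eta=0$ and $\theta<1$. Then $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, $s_k\to0$, $\sum\chi_k^2<\infty$, and*
$$\|(B_k-G)s_k\|=o(\|s_k\|). \tag{21}$$

**Proof.** Let $\varepsilon_k=\min\{1,\|e_k\|+\|s_k\|\}$. Then
$$\|y_k-Gs_k\|\le C\varepsilon_k\|s_k\|. \tag{22}$$
This follows from (A3) when $\varepsilon_k$ is small, and from $\|y_k-Gs_k\|\le2L\|s_k\|$ otherwise.

Put $\tilde s=G^{1/2}s$, $\tilde y=G^{-1/2}y$ and $\tilde B=G^{-1/2}BG^{-1/2}$. These quantities also satisfy (2). Define
$$\psi_k=\operatorname{tr}\tilde B_k-\ln\det\tilde B_k-n,\qquad u=\frac{q}{\|\tilde s\|^2},\qquad\tilde w=\frac{\|\tilde B\tilde s\|^2}{q}\ge u.$$
The trace and determinant formulas give $\psi_k-\psi_{k+1}=\omega_k-E_k$, where
$$\omega=(\tilde w-u)+(u-1-\ln u)\ge0,\qquad E=\frac{\|\tilde y\|^2}{b}-1-\ln\frac{b}{\|\tilde s\|^2}.$$
By (9) and (10), $E_k\le\kappa+\ln\kappa$. By (22), $E_k=O(\varepsilon_k)$ for small $\varepsilon_k$. So $E_k\le C_1\varepsilon_k$ for some $C_1>0$ and all $k$.

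Next, $\sigma u\|s\|^2\le q\le a\le L\|e_k\|\|s\|$ and $\omega\ge-1-\ln u$. Hence $\|s_k\|\le\kappa\exp(\omega_k+1)\|e_k\|$. If $\omega_k<2C_1$, this gives $\varepsilon_k\le C\|e_k\|$. If $\omega_k\ge2C_1$, then $C_1\varepsilon_k\le\omega_k/2$. In both cases
$$C_1\varepsilon_k\le\tfrac12\omega_k+C\|e_k\|,\qquad\text{and so}\qquad\psi_k-\psi_{k+1}\ge\tfrac12\omega_k-C\|e_k\|.$$
By Theorem 4.1, $\sum\|e_k\|<\infty$. Therefore $\{\psi_k\}$ is bounded, $\sum\omega_k<\infty$ and $\sum\varepsilon_k<\infty$. This bounds the matrices and their inverses, and shows that $s_k\to0$.

Finally, when $\omega\le1$, the number $u$ lies in a fixed compact subset of $(0,\infty)$, and
$$\frac{\|(\tilde B-I)\tilde s\|^2}{\|\tilde s\|^2}=u(\tilde w-u)+(u-1)^2\le C\omega.$$
This gives (21). Together with (22), it gives $\sum\chi_k^2<\infty$. $\square$

Under TR, relation (21) concerns the accepted step, which need not be parallel to the first trial. We must still show that the first trial succeeds.

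**Theorem 4.2.** *Assume (A1)–(A3), $\eta=0$ and $\theta<1$. Under each of the three rules and for all $x_0$ and $B_0$, only finitely many trials are rejected. Thus $x_{k+1}=x_k-B_k^{-1}g_k$ for all large $k$. The iterates converge to $x^*$ Q-superlinearly, and there is a constant $S$, depending on the run, such that*
$$\|g_k\|\le(S/k)^{k/2}\|g_0\|\qquad(k\ge1).$$

**Proof.** By Lemma 4.3 and Taylor's theorem, $b=(1+o(1))q$ and $D=(\frac12+o(1))q$. So (8) and $q\le a$ give $\delta\ge a/3$ for large $k$, and then $x_{k+1}=x_k+s_k$. Lemmas 2.1 and 4.3 give $a\ge c\|g_k\|^2$. Hence there is $\zeta\in(0,1)$ such that $f_{k+1}-f^*\le\zeta^2(f_k-f^*)$ for large $k$. For these $k$ and all $j\ge0$,
$$\|e_{k+j}\|\le\sqrt\kappa\,\zeta^j\|e_k\|,\qquad\|s_{k+j}\|\le2\sqrt\kappa\,\|e_k\|.$$

Since $\chi_k\to0$, $\|y\|\le L\|s\|$ and $b\ge\sigma\|s\|^2$, formula (2) shows that $B_{k+1}-B_k\to0$. By (21), it follows that $(B_k-G)s_{k+j}=o(\|e_k\|)$ for each fixed $j$. Writing $e_k=e_{k+J}-\sum_{j<J}s_{k+j}$, we obtain
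$$\limsup_{k\to\infty}\frac{\|(B_k-G)e_k\|}{\|e_k\|}\le C\zeta^J$$
for every $J$, with $C$ independent of $J$. So this upper limit is zero, and
$$e_k-B_k^{-1}g_k=B_k^{-1}\big[(B_k-G)e_k+(Ge_k-g_k)\big]=o(\|e_k\|).$$
By strong convexity, $f(x_k-B_k^{-1}g_k)<f_k$ for large $k$. The first trial is then accepted, and $\|e_{k+1}\|=o(\|e_k\|)$.

For these $k$ we have $g_{k+1}=y_k-B_ks_k$, so $\|g_{k+1}\|\le C\chi_k\|g_k\|$. Thus $S=\sum_{k\ge0}\|g_{k+1}\|^2/\|g_k\|^2$ is finite. The inequality of arithmetic and geometric means gives $\|g_k\|^2/\|g_0\|^2\le(S/k)^k$. $\square$

This rate has the same form as the one proved under the Armijo and Wolfe conditions in [11], where the constant is explicit. Bounded matrices and the Dennis–Moré condition, which are hypotheses in [16], are conclusions here.

### 4.3. The monotone method without strong convexity

**Theorem 4.3.** *Assume (A1), and let $\mathcal L_0$ have finite diameter $R$. Use rule TR with $M=0$ and $\eta>0$, and put $T_k=LR^2/(f_k-f^*)$. Then*
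$$k\le C\,T_k(\Psi_0+T_k),$$
*where $C$ depends only on $\rho$ and $\eta$. In particular, $f_k-f^*=O(k^{-1/2})$.*

**Proof.** In this proof $c$ and $C$ depend only on $\rho$ and $\eta$. The sequence $\{T_i\}$ is nondecreasing and $T_0\ge2$. Put $\pi_i=L\delta_i/\|g_i\|^2\ge0$. Convexity gives $\|g_i\|\ge(f_i-f^*)/R$. So $\pi_i\le T_{i+1}-T_i$, and $\sum_{i<k}\pi_i\le T_k$.

Consider an iteration $i<k$ with an update. Then $b>\eta a$, so $\delta/b\le\Gamma\pi\nu/\eta$. If $\Gamma\pi\le\eta/32$, then (15) and (17) give $\Psi_i-\Psi_{i+1}\ge\nu/32$. Otherwise we use (14) and (17), which give $\Psi_i-\Psi_{i+1}\ge\nu/16-\frac14+\ln\eta$. In both cases
$$\Psi_i-\Psi_{i+1}\ge\nu_i/32-C\pi_i.$$
It follows that $\Psi_i\le\Psi_0+CT_k$ for $i\le k$, and that the sum of $\nu_i$ over these iterations is at most $32(\Psi_0+CT_k)$. Since $a_i\le\|g_i\|R$, we have $\nu_i\ge1/(\Gamma T_k)$. So there are at most $CT_k(\Psi_0+T_k)$ updates before iteration $k$.

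At an iteration $i<k$ without an update, $\delta\ge(1-\eta)a$. By Lemma 2.1(a) and the bound on $\Psi_i$, we get $\pi_i\ge c/(\Psi_0+T_k)$. So there are at most $CT_k(\Psi_0+T_k)$ such iterations as well. $\square$

## 5. Counterexamples

The following examples have $n=1$. In each of them the first trial $-g_k/B_k$ always satisfies (6) strictly. So the three rules coincide, and the failures do not depend on how ties are treated.

**Theorem 5.1.** *In each of the following cases, there are a $C^\infty$ function $f$, bounded below and with Lipschitz gradient, and a run with bounded positive $B_k$ such that $\inf_k|g_k|>0$.*

*(a) $M=0$, $f$ is strongly convex, and $B_k=f''(x_k)$ is used in place of the BFGS matrix.*

*(b) $M\ge1$, $\theta=1$, $\eta=0$, $f$ is strongly convex, and $B_k$ is given by Step 4.*

*(c) $M=0$, $\eta\in[0,1)$ is arbitrary, $B_k$ is given by Step 4, and $f$ is not convex.*

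*In (a) and (b), failure occurs on a nonempty open set of initial data.*

**Proof.** In (a) and (b) we prescribe $g$ near one or two positive points, with positive increasing values and positive slopes. We extend it to an odd $C^\infty$ function whose derivative lies between two positive constants. Its primitive $f$ is then even and strongly convex, and increases with $|x|$.

(a) Let $g(x)=2+(x-1)-(x-1)^2/8$ near $x=1$. The first trial point from $x$ is $-T(x)$, where $T(x)=g(x)/g'(x)-x$. We have $T(1)=1$ and $T'(1)=\frac12$. So $1<T(x)<x$ on some interval $(1,1+\varepsilon)$. For $x_0$ in this interval, the iterates alternate in sign and $|x_k|$ decreases strictly to $1$. Every step reduces $f$, and $|g_k|\to2$.

(b) In one variable, BFGS with unit steps is the secant method. Its four-cycles involving the golden ratio $\varphi=(1+\sqrt5)/2$ are known; see [8]. We construct one that is approached with strictly decreasing maxima. Prescribe
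$$g(1)=1,\qquad g'(1)=\tfrac13,\qquad g(\varphi^3)=\varphi,\qquad g'(\varphi^3)=\frac1{1+\varphi^3}.$$
If two consecutive iterates are $u$ and $v$, the next two are $-\hat u$ and $-\hat v$, where
$$\hat u=\frac{ug(v)-vg(u)}{g(u)-g(v)},\qquad \hat v=\frac{\hat ug(v)-vg(\hat u)}{g(\hat u)+g(v)}.$$
This map fixes $(\varphi^3,1)$. Put $\xi=u-\varphi^3$ and $\zeta=v-1$. Differentiation at the fixed point gives
$$\hat\xi=\frac{\sqrt5\,\varphi^2}{3}\,\zeta+O(\xi^2+\zeta^2),\qquad \hat\zeta=\frac{\hat\xi}{\varphi^3}-\frac{\zeta}{3\varphi}+O(\xi^2+\zeta^2)=\frac{2}{3\varphi^2}\,\zeta+O(\xi^2+\zeta^2).$$
The two coefficients are $1.951\ldots$ and $0.254\ldots$, and their ratio is $7.66\ldots$. So for small $\varepsilon$, the open set
$$\{(\xi,\zeta):0<\zeta<\varepsilon,\ 7\zeta<\xi<8\zeta\}$$
is mapped into itself, and $\hat\xi<\xi$ there.

Choose $(u_0,v_0)$ corresponding to a point of this set. Put $x_0=u_0$ and $B_0=g(u_0)/(u_0-v_0)$. The secant iterates are
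$$u_0,\ v_0,\ -u_1,\ -v_1,\ u_2,\ v_2,\ \dots,$$
with $u_j>u_{j+1}>\varphi^3>v_j>1$. Hence $f_{2j+1}<f_{2j}$ and $f_{2j+2}<f_{2j}\le\bar f_{2j+1}$. Every first trial is therefore accepted, while $|g_k|>1$. For $k\ge1$, $B_k$ is a divided difference of $g$, so $\{B_k\}$ is bounded.

(c) Prescribe $g_k=-(1+2^{-k})$, $x_0=0$ and $B_0=1$. Put $s_k=-g_k/B_k$ and $x_{k+1}=x_k+s_k$, and compute $B_{k+1}$ by Step 4. Then $B_{k+1}$ is either $B_k$ or $2^{-k-1}/s_k$. By induction, $0<B_k\le1$ and $s_k\ge1$. Let $h$ be a smooth function supported in $(-\frac12,\frac12)$ and equal to $1$ near $0$. Set
$$f(x)=\sum_{k\ge0}h(x-x_k)\big[2^{-k}+g_k(x-x_k)\big].$$
The terms have disjoint supports, so $f$ and $f''$ are bounded. We have $f(x_k)=2^{-k}$ and $f'(x_k)=g_k$. Thus every step is accepted, while $|g_k|>1$. $\square$

**Remark 5.1.** Under rule US, the zero threshold cannot be replaced by a positive one. For $0<\varepsilon<1$, take
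$$f(x)=\tfrac12x^2+\tfrac1{2\varepsilon^2}\max\{x-1+\varepsilon,0\}^2,\qquad x_0=1,\qquad B_0=1+1/\varepsilon.$$
The trial point is the minimizer $0$, and the update gives $B_1=B_0$. The ratio of actual to predicted reduction is $2\varepsilon/(1+\varepsilon)$. If $\mu>0$ and $\varepsilon<\mu/2$, test (5) rejects this same trial forever.

## 6. Concluding remarks

The answer to the question of Shi and Wang depends on the model matrices. Under the general hypotheses of [16], the method with $\mu=0$ need not converge, even with exact Hessians on a strongly convex function. With BFGS matrices, the monotone method converges on convex functions under the hypotheses of Theorem 3.1, and superlinearly under those of Theorem 4.2. Nonmonotone steps are allowed for every memory $M$ and every weight $\theta<1$, and Theorem 5.1(b) shows that this range of weights is exact.

Two questions remain open. We do not know whether the rates in Theorems 4.1 and 4.3 are sharp, or whether simple decrease attains the $O(\kappa\ln(1/\epsilon))$ iteration bound and the $O(1/k)$ rate known under the Armijo and Wolfe conditions [6,11]. We also do not know whether $\eta=0$ is admissible for every function satisfying (A1).
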